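\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rob}{\beta^{\varepsilon,\infty}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Adversarial Robustness from Out-of-Domain Data via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data can replace most of the labels needed for adversarially robust classification, even when they come from a shifted domain. Deng, Zhang, Ghorbani and Zou made this precise for sub-gaussian mixtures in dimension $d$: pseudo-labeling reaches $1\%$ robust error at $\ell_\infty$ radius $\varepsilon$ with a constant number of labels and order $\varepsilon^2\sqrt d\log d$ unlabeled samples. We give a short proof of their theorem, for the same algorithm, from second moments and the triangle inequality. The proof also gives more. Bounded covariance replaces sub-gaussianity, the logarithm disappears, and the permitted relative shift of the class means grows from $1/4$ to any constant below $1/2$, which is best possible.
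\end{abstract}

\section{Introduction}

A classifier that must withstand adversarial perturbations can need far more data than one that only has to be accurate. In the $d$-dimensional Gaussian model of \citet{schmidt}, one labeled example gives small standard error, while small robust error requires about $\sqrt d$ examples. \citet{carmon} and \citet{uesato} showed that the additional examples may be unlabeled. The main theorem of \citet[Theorem~3]{deng} says that they may also come from another domain, with different class means, class proportions and noise distributions.

The obstacle in proving such a result is that a pseudo-label depends on the noise of the point it labels, so the noise within a pseudo-class is not centered. For spherical Gaussians, the dependence is confined to one direction. For general noise, Deng et al.\ impose a hypothesis on conditional means, which bounds the resulting bias by $O(\sqrt d)$, the order of the signal itself. They then control the fluctuations coordinate by coordinate, estimate the angle between the learned direction and the signal, and treat the intercept separately.

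\paragraph{Our contributions.}
We replace this analysis by two observations. First, if a centered vector $\xi$ has covariance at most $\sigma^2I$, then \emph{every} event $A$ satisfies
\begin{equation}\label{eq:selection}
\big\|\E[1_A\,\xi]\big\|=\sup_{\|v\|=1}\E[1_A\,v^\top\xi]\le\sup_{\|v\|=1}\E|v^\top\xi|\le\sigma .
\end{equation}
In the model at hand $\sigma\lesssim d^{1/4}$, so the bias is negligible however the pseudo-label depends on the noise. Second, the learned classifier assigns a point to the nearer of two centroids. The domain shift, the attack and the estimation error are three distances, and the margin survives if they add up to less than half the class separation.

The resulting proof has no angle estimate, no separate analysis of the intercept and no union bound over coordinates. Its only tail bounds are those of Markov and Chebyshev. It yields a finite-sample statement with explicit constants (Theorem~\ref{thm:main}), from which the theorem of Deng et al.\ follows (Corollary~\ref{cor:deng}). Their printed statement leaves some quantifiers implicit. Remark~\ref{rem:reading} spells these out, and Proposition~\ref{prop:limits} shows that the statement fails without them.

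\paragraph{Related works.}
The proof of \citet{deng}, which adapts that of \citet{carmon}, is the only earlier proof of the theorem that we know. For symmetric spherical Gaussians without shift, \citet{carmon} and \citet{uesato} already obtain order $\varepsilon^2\sqrt d$ with no logarithm; see also \citet{zhai}. \citet{saberi} study out-of-domain Gaussian mixtures with a different estimator, based on distributionally robust optimization. \citet{oymak} and \citet{frei} analyze the standard error of self-training in mixture models.

The tools we use are known. Inequality~\eqref{eq:selection} is a form of the fact that bounded covariance implies \emph{resilience}, which is basic in robust mean estimation \citep{steinhardt}. Pseudo-labeling followed by averaging is a step of Lloyd's algorithm, and \citet{carmon} note the similar link with EM. Splitting a centroid's error into a mislabeling term and a noise term is standard in the analysis of that algorithm \citep{kumar,lu}. The sub-gaussian clustering guarantees of \citet{lu} also have counterparts of our sample size $\sqrt d$ and our threshold $1/2$. Our contribution is to show that these ideas, used only at the level of second moments, prove the whole out-of-domain theorem. No result of these papers is invoked in the proofs.

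\section{Set-up}

We use the model and algorithms of \citet{deng}. The learner receives $2n$ i.i.d.\ labeled pairs $(x_i,y_i)$ from the original domain, with $y_i$ uniform on $\{\pm1\}$. Independently, it receives $N=2\tilde n$ i.i.d.\ inputs $\tilde x_i$ from a shifted domain. The shifted domain is a mixture of two components with weights $q_+$ and $q_-$, and $t_i\in\{\pm1\}$ denotes the unobserved component of $\tilde x_i$.

\begin{definition}[Robust classification error]
For a classifier $f$ and a fresh pair $(x,y)$ from the original domain,
\[
\rob(f)=\bP\big(\exists u:\ \|u-x\|_\infty\le\varepsilon,\ f(u)\ne y\big).
\]
\end{definition}

\paragraph{Gaussian generative model.}
Deng et al.\ take $x=\rho(yz)$, where $\rho$ is Lipschitz and $z$ is a spherical Gaussian vector with arbitrary mean. We use only the means and covariances of the features, so our results apply to this model and to any other with the same moment bounds.

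\paragraph{Classifier class.}
Fix a feature map $\vartheta$ with values in $\R^d$. For $w,b\in\R^d$, let $f_{w,b}(x)=\sgn\big(w^\top(\vartheta(x)-b)\big)$, with $\sgn(0)=1$, and write $\rob(w,b)$ for its robust error.

\paragraph{Notations and terminology.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The features are $X=\vartheta(x)$ and $\tilde X=\vartheta(\tilde x)$. Their class means are $\mu_s=\E[X\mid y=s]$ and $\tilde\mu_s=\E[\tilde X\mid t=s]$ for $s=\pm1$. Set
\[
\mu=\frac{\mu_+-\mu_-}{2},\qquad \nu=\frac{\mu_++\mu_-}{2},\qquad
D=\|\tilde\mu_+-\tilde\mu_-\|>0,\qquad
d_\nu=\max_{s}\frac{\|\tilde\mu_s-\mu_s\|}{D}.
\]
A class has \emph{sub-gaussian norm} at most $\sigma$ if its centered feature vector $\xi$ satisfies $\E\exp\big((v^\top\xi)^2/\sigma^2\big)\le2$ for every unit vector $v$. Since $e^a\ge1+a$, this implies $\Cov(\xi)\preceq\sigma^2I$.

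\section{Theoretical Results}

We first bound the probability of a wrong pseudo-label, and then the robust error of the classifier trained on the pseudo-labels. All proofs are in Appendix~\ref{app}.

\paragraph{Assumptions.}
Lemma~\ref{lem:pseudo} and Theorem~\ref{thm:main} assume the following, for some $K\ge1$ and $c,\gamma\in(0,1/2]$.
\begin{enumerate}
\item[(A1)] $\|\vartheta(u)-\vartheta(x)\|_\infty\le L\|u-x\|_\infty$ for all $u,x$, and $q_+,q_-\ge c$.
\item[(A2)] In each class of each domain the features have covariance at most $\sigma^2I$, where $\sigma^2\sqrt d\le KD^2$.
\item[(A3)] $\|\nu\|^2\le KD^2$.
\item[(A4)] $d_\nu+L\varepsilon\sqrt d/D\le 1/2-\gamma$.
\end{enumerate}
When $D\asymp\sqrt d$, $\sigma\lesssim d^{1/4}$ and $\|\nu\|\lesssim\sqrt d$, the parameter $K$ is a constant.

\subsection{Supervised learning of the pseudo-labels}

\textit{Supervised learning algorithm:} the two halves of the labeled sample give
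\[
\hat w=\frac1n\sum_{i=1}^{n}y_iX_i,\qquad \hat b=\frac1n\sum_{i=n+1}^{2n}X_i,
\]
and the pseudo-labels are $\tilde y_i=f_{\hat w,\hat b}(\tilde x_i)$.

\begin{lemma}[Pseudo-label accuracy]\label{lem:pseudo}
Over the draw of both samples,
\[
\bP(\tilde y_i\ne t_i)\le\frac{36K^2}{\gamma^2}\Big(\frac1n+\frac1{\sqrt d}\Big).
\]
\end{lemma}

\subsection{Robust learning via out-of-domain data}

\textit{Semi-supervised learning algorithm:} let $N_s$ be the number of indices with $\tilde y_i=s$, and put
\[
m_s=\frac1{N_s}\sum_{i:\,\tilde y_i=s}\tilde X_i,\qquad
\tilde w=\frac{m_+-m_-}{2},\qquad \tilde b=\frac{m_++m_-}{2}.
\]
The output is $f_{\tilde w,\tilde b}$. If a pseudo-class is empty, we count the robust error as $1$.

\begin{theorem}[Robust accuracy from second moments]\label{thm:main}
Let
\[
\Delta=\frac1n+\frac1{\sqrt d}+\frac{\sqrt d}{\tilde n},\qquad C_0=\frac{2400K^2}{c^2\gamma^4}.
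\]
With probability at least $1-C_0\Delta$ over the training data,
\[
\rob(\tilde w,\tilde b)\le\frac{16K}{\gamma^2\sqrt d}.
\]
If the two labeled classes have sub-gaussian norm at most $\sigma$, then on the same event $\rob(\tilde w,\tilde b)\le2\exp\big(-\gamma^2\sqrt d/(16K)\big)$.
\end{theorem}

\paragraph{The theorem of Deng et al.}
Their hypothesis on conditional means is that, for unit vectors $a$ and real numbers $b$,
\begin{equation}\label{eq:H}
\big\|\E[\tilde X-\E\tilde X\mid a^\top\tilde X=b]\big\|\le C_H(\sqrt d+|b|).\tag{H}
\end{equation}
We use it for a single pair $(a,b)$, and only to check (A3). Their Theorem~3 is the case $c_0\le1/4$ of the next statement.

\begin{corollary}[Robust accuracy]\label{cor:deng}
Fix positive constants $C_\sigma,C_\mu,C_H,c,c_0,\gamma$ with $c_0+\gamma<1/2$, and fix $\delta\in(0,1)$. Assume \textup{(A1)} and \eqref{eq:H}. Suppose that all four classes have sub-gaussian norm at most $C_\sigma d^{1/4}$, that $D\ge C_\mu\sqrt d$, that $d_\nu\le c_0$, and that $L\varepsilon\le(1/2-c_0-\gamma)C_\mu$. There is a constant $C$, independent of $d$ and $\varepsilon$, such that $\rob(\tilde w,\tilde b)\le1\%$ with probability at least $1-\delta$ whenever
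\[
n\ge C,\qquad d\ge C^2,\qquad \tilde n\ge C\sqrt d .
\]
The expected robust error is then also at most $1\%$. In particular, for each such $\varepsilon>0$, these conclusions hold when $n\ge C$, $\tilde n\gtrsim\varepsilon^2\sqrt d\log d$ and $d$ is large enough.
\end{corollary}

\begin{remark}[Implicit quantifiers]\label{rem:reading}
Corollary~\ref{cor:deng} makes four points explicit.
\begin{enumerate}
\item[(a)] The separation must be large relative to the attack. Deng et al.\ require a sufficiently large $C_\mu$ when they restate the theorem in their appendix. For $c_0\le1/4$, taking $\gamma=1/20$ shows that $C_\mu\ge5L\varepsilon$ is enough.
\item[(b)] In the bound $\tilde n\gtrsim\varepsilon^2\sqrt d\log d$, the radius is fixed before $d$ is taken large. The corollary also allows $\varepsilon$ to shrink with $d$, provided $\varepsilon^2\log d$ stays above a suitable constant.
\item[(c)] The original statement names no confidence level. We obtain any fixed level $1-\delta$.
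\item[(d)] We take \eqref{eq:H} as printed, with no restriction on $b$. If it is imposed only on the support of $a^\top\tilde X$, a bound on the location $\nu$ has to be assumed. Under (A3), hypothesis \eqref{eq:H} can be dropped altogether. Note that (A3) is automatic for symmetric classes, and for features with bounded coordinates.
\end{enumerate}
\end{remark}

\paragraph{The conditions cannot be removed.}
The four parts of the next proposition match those of Remark~\ref{rem:reading}. They play no role in the proofs of the results above.

\begin{proposition}\label{prop:limits}
Let $\vartheta$ be the identity on $\R^d$, $d\ge2$, and fix $C_\mu>0$. Each of the following occurs in an instance with $D=C_\mu\sqrt d$, $q_\pm=1/2$ and sub-gaussian norms $O(d^{1/4})$. In \textup{(a)--(c)}, the instance satisfies \eqref{eq:H}.
\begin{enumerate}
\item[(a)] The shift $d_\nu$ is any prescribed number in $[0,1/2)$, and every classifier has robust error at least $1/2$ when $d_\nu+\varepsilon\sqrt d/D\ge1/2$.
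\item[(b)] $d_\nu=0$, and for fixed $n$ and $\tilde n=o(\sqrt d)$, we have $\rob(\tilde w,\tilde b)\ge1/2$ for all $\varepsilon\ge0$ with probability at least $1-2^{1-n}-o(1)$ as $d\to\infty$.
\item[(c)] $d_\nu=1/8$, and for fixed $n$ and $\tilde n=d$, a pseudo-class is empty with probability at least $2^{-n}-o(1)$ as $d\to\infty$.
\item[(d)] $d_\nu=0$, $n$ is any prescribed odd number, \eqref{eq:H} holds whenever $b$ is in the support of $a^\top\tilde X$, and for each $\varepsilon>0$ we have $\rob(\tilde w,\tilde b)\to1$ almost surely as $\tilde n\to\infty$.
\end{enumerate}
\end{proposition}

\section{Further Discussions}

For this algorithm and under our assumptions, Proposition~\ref{prop:limits} shows that both the order $\sqrt d$ of the unlabeled sample and the constant $1/2$ in (A4) are optimal. \citet{deng} give a positive result for $d_\nu<1/4$ and a negative one (their Theorem~5) for $d_\nu\ge1/2$. Theorem~\ref{thm:main} covers the range in between.

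Our failure probability decays only polynomially in $n$, $d$ and $\tilde n/\sqrt d$, because it comes from second moments. We have not tried to sharpen it for light tails, or to optimize the dependence on $K$, $c$ and $\gamma$.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Omitted Proofs}\label{app}

\subsection{Notation}\label{app:notation}

Dividing $\vartheta$, $L$ and $\sigma$ by $D$ changes neither the predictions nor the assumptions. In Sections~\ref{app:notation}--\ref{app:main} we therefore take $D=1$. Then $\sigma^2\le K/\sqrt d$ and $\|\nu\|^2\le K$. By the triangle inequality, $\|\mu\|$ and $\|\tilde\mu_\pm-\nu\|$ are at most $1/2+d_\nu\le1$.

For a pair of centers $a=(a_+,a_-)$, define the score
\[
h_a(p)=\Big(\frac{a_+-a_-}{2}\Big)^{\!\top}\Big(p-\frac{a_++a_-}{2}\Big)
=\frac{\|p-a_-\|^2-\|p-a_+\|^2}{4}.
\]
For $s=\pm1$ and $r>0$,
\begin{equation}\label{eq:margin}
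\|p-\tilde\mu_s\|+\max_{j=\pm1}\|a_j-\tilde\mu_j\|\le\frac12-r
\quad\Longrightarrow\quad s\,h_a(p)\ge\frac r2 ,
\end{equation}
because the triangle inequality gives $\|p-a_s\|\le1/2-r$ and $\|p-a_{-s}\|\ge1/2+r$.

\subsection{Proof of Lemma~\ref{lem:pseudo}}

Condition on $t_i=s$. The pseudo-label is the sign of $\hat w^\top V$, where $V=\tilde X_i-\hat b$. The vectors $\hat w$ and $V$ are independent, with means $\mu$ and $v=\tilde\mu_s-\nu$. Since $d_\nu\le1/2-\gamma$, we may apply \eqref{eq:margin} with $a=(\mu_+,\mu_-)$ and $p=\tilde\mu_s$ to get
\[
s\,\E[\hat w^\top V]=s\,\mu^\top(\tilde\mu_s-\nu)\ge\gamma/2 .
\]

Let $\Sigma$ be the average of the two labeled class covariances, and let $\tilde\Sigma$ be the covariance of the shifted class $s$. With $\xi=X-\mu_y$, we have $yX-\mu=y(\nu+\xi)$, $X-\nu=y\mu+\xi$ and $\E[\xi\mid y]=0$. Hence
\[
A:=\Cov(\hat w)=\frac{\nu\nu^\top+\Sigma}{n},\qquad
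B:=\Cov(V)=\tilde\Sigma+\frac{\mu\mu^\top+\Sigma}{n}.
\]
Both $\Sigma$ and $\tilde\Sigma$ have Frobenius norm at most $\sigma^2\sqrt d\le K$. So $\|A\|_F\le2K/n$ and $\|B+vv^\top\|_F\le2K+2\le4K$. Conditioning on $V$ and using Cauchy--Schwarz for the trace,
\[
\Var(\hat w^\top V)=\tr\big(A(B+vv^\top)\big)+\mu^\top B\mu
\le\frac{8K^2}{n}+2\sigma^2+\frac1n
\le9K^2\Big(\frac1n+\frac1{\sqrt d}\Big).
\]
A wrong pseudo-label requires $\hat w^\top V$ to deviate from its mean by at least $\gamma/2$. Chebyshev's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The centroids are accurate.}
Write $\xi_i=\tilde X_i-\tilde\mu_{t_i}$, and define
\[
W=\frac1N\sum_{i=1}^N1\{\tilde y_i\ne t_i\},\qquad
F=\Big|\frac1N\sum_{i=1}^N1\{t_i=1\}-q_+\Big|,\qquad
G_s=\frac1N\sum_{i=1}^N1\{\tilde y_i=s\}\,\xi_i .
\]
Lemma~\ref{lem:pseudo} gives $\E W^2\le\E W\le36K^2\Delta/\gamma^2$, and $\E F^2\le1/(4N)\le\Delta$. Given the labeled sample, the summands of $G_s$ are i.i.d. Their mean has norm at most $\sigma$ by \eqref{eq:selection}, and their expected squared norm is at most $\E\|\xi_1\|^2\le\sigma^2d$. Therefore
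\[
\E\|G_s\|^2\le\sigma^2+\frac{\sigma^2d}{N}\le K\Delta .
\]
Let $Z=\max\{W,F,\|G_+\|,\|G_-\|\}$. Adding the four bounds and using $1+2K\le K^2/\gamma^2$ gives $\E Z^2\le37K^2\Delta/\gamma^2$. By Markov's inequality, $Z\le c\gamma/8$ with probability at least $1-C_0\Delta$.

Fix training data for which this holds. For $s=\pm1$ we have $N_s/N\ge q_s-F-W\ge c/2$ and
\[
\frac{N_s}{N}\,(m_s-\tilde\mu_s)=\frac1N\sum_{i:\,\tilde y_i=s}(\tilde\mu_{t_i}-\tilde\mu_s)+G_s .
\]
Only mislabeled points contribute to the sum, and each contributes a unit vector. Thus
\[
\|m_s-\tilde\mu_s\|\le\frac2c\,\big(W+\|G_s\|\big)\le\frac\gamma2,
\qquad\text{and so}\qquad \|\tilde w\|\le\frac{1+\gamma}{2}\le1 .
\]

\paragraph{Accurate centroids are robust.}
Take a test pair $(x,y)$, put $\xi=\vartheta(x)-\mu_y$, and let $\|u-x\|_\infty\le\varepsilon$. By (A1) and (A4), the point $p=\mu_y+\vartheta(u)-\vartheta(x)$ satisfies
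\[
\|p-\tilde\mu_y\|\le d_\nu+L\varepsilon\sqrt d\le1/2-\gamma .
\]
Since $\vartheta(u)=p+\xi$, applying \eqref{eq:margin} to $m=(m_+,m_-)$ with $r=\gamma/2$ gives
\[
y\,\tilde w^\top\big(\vartheta(u)-\tilde b\big)=y\,h_m(p)+y\,\tilde w^\top\xi\ge\frac\gamma4-|\tilde w^\top\xi| .
\]
The right side does not depend on $u$. By Chebyshev's inequality,
\[
\rob(\tilde w,\tilde b)\le\bP\Big(|\tilde w^\top\xi|\ge\frac\gamma4\Big)
\le\frac{16\sigma^2}{\gamma^2}\le\frac{16K}{\gamma^2\sqrt d}.
\]
In the sub-gaussian case, Markov's inequality for $\exp\big((\tilde w^\top\xi)^2/\sigma^2\big)$ bounds the same probability by $2\exp\big(-\gamma^2/(16\sigma^2)\big)\le2\exp\big(-\gamma^2\sqrt d/(16K)\big)$. \qed

\subsection{Proof of Corollary~\ref{cor:deng}}

If $\E\tilde X\ne0$, apply \eqref{eq:H} with $a=\E\tilde X/\|\E\tilde X\|$ and $b=0$. The component of the conditional expectation along $a$ is $-\|\E\tilde X\|$, so $\|\E\tilde X\|\le C_H\sqrt d$. The vector $\E\tilde X$ is a convex combination of $\tilde\mu_+$ and $\tilde\mu_-$, each of which is within $D$ of $\nu$. Hence $\|\nu\|\le(1+C_H/C_\mu)D$, and (A1)--(A4) hold with
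\[
\sigma=C_\sigma d^{1/4},\qquad K=\max\big\{(C_\sigma/C_\mu)^2,\ (1+C_H/C_\mu)^2\big\}.
\]
We may assume $\delta\le1/200$. Take $C=3C_0/\delta$. Then $C_0\Delta\le\delta$, and the error bound of Theorem~\ref{thm:main} is at most $16K/(\gamma^2C)<1/200$. This proves the bounds in probability and in expectation. The last assertion follows because $\varepsilon^2\log d\to\infty$ for fixed $\varepsilon>0$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

In all four examples the labeled data are noiseless, so $X=\mu_y$. This is the generative model with affine $\rho$ and a seed of variance zero. If $\bar y$ and $\bar y'$ are the mean labels in the two halves of the labeled sample, then
\[
\hat w=\mu+\bar y\,\nu,\qquad \hat b=\nu+\bar y'\mu .
\]
In (a)--(c) we take $\nu=0$, and the shifted classes are spherical Gaussians with means $\pm\tilde\mu$, where $\tilde\mu=(C_\mu/2)(1,\dots,1)$. Their covariance is $I$ unless stated otherwise. Given $t$ and $a^\top\tilde X=b$, the mean of $\tilde X$ is $t(I-aa^\top)\tilde\mu+ba$, which has norm at most $D/2+|b|$. Since $\E\tilde X=0$, averaging over $t$ gives \eqref{eq:H}.

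\smallskip
(a) For $r\in[0,1/2)$ let $\mu=(1-2r)\tilde\mu$, so that $d_\nu=r$. The condition on $\varepsilon$ says that $\varepsilon\ge\|\mu\|_\infty$. The adversary can then move both classes to the origin.

\smallskip
(b) Let $\mu=\tilde\mu$, and give the positive shifted class covariance $\sqrt d\,I$. With probability $1-2^{1-n}$ we have $|\bar y'|\le1-2/n$. In that case a wrong pseudo-label requires noise of size at least $D/n$ in the direction of $\mu$, which has probability $O(1/\sqrt d)$ by Chebyshev's inequality. As $N=o(\sqrt d)$, all pseudo-labels are then correct with probability $1-o(1)$.

When they are correct, either a pseudo-class is empty, or $m_\pm$ equal the sample means $\bar m_\pm$ of the true classes. Given true class sizes $k_\pm\in[1,N]$,
\[
\|\bar m_+-\mu\|^2\sim\sqrt d\,\chi^2_d/k_+,\qquad \|\bar m_-+\mu\|^2\sim\chi^2_d/k_- .
\]
So with probability $1-o(1)$ we have $\|\bar m_+-\mu\|^2\ge d^{3/2}/(2N)$ and $\|\bar m_--\mu\|^2\le(C_\mu+2)^2d$. For large $d$ the positive test point $\mu$ is then closer to $m_-$ than to $m_+$, and it is misclassified.

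\smallskip
(c) Let $\mu=\frac54\tilde\mu$, so that $d_\nu=1/8$. With probability $2^{-n}$ we have $\bar y'=1$, and hence $\hat w=\hat b=\mu$. A positive pseudo-label then requires noise of size at least $D/8$ in the direction of $\mu$. The probability that any of the $2d$ points receives one is at most $2d\exp(-D^2/128)=o(1)$.

\smallskip
(d) Let $e_1,e_2$ be the first two coordinate vectors, and take $\mu=(D/2)e_1$ and $\nu=nD^2e_2$. Let $\tilde X=\mu_t+\zeta e_2$, where $\zeta$ is an independent uniform sign. Then $d_\nu=0$ and $\|\tilde X-\E\tilde X\|\le D/2+1$, which gives \eqref{eq:H} on the support. The pseudo-label is the sign of
\[
\hat w^\top(\tilde X-\hat b)=(t-\bar y')D^2/4+n\bar y\,D^2\zeta .
\]
As $n$ is odd, $|n\bar y|\ge1$, so this sign is $\sgn(\bar y)\zeta$ whatever the value of $t$. By the law of large numbers, $\tilde w\to\sgn(\bar y)e_2$ and $\tilde b\to\nu$ almost surely. The scores of both test points $\mu_\pm$ therefore tend to $0$. Eventually each is misclassified after one of the perturbations $\pm\varepsilon e_2$. \qed

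\end{document}
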